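\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\ba{\boldsymbol\alpha}
\def\bb{\boldsymbol\beta}
\def\mE{\mathbb{E}}
\def\mN{\mathcal{N}}
\def\pto{\stackrel{p}{\to}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Normality for High-Dimensional Matrix-Variate Diffusion Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Ma, Zhao, Zhang and Gao (2025), in corrected form. The theorem asserts $\sqrt T$-consistency and asymptotic normality for bilinear least squares on factors extracted by $\alpha$-PCA from $p\times q$ matrices. As printed it is false, even for independent Gaussian data: the rate needs $\sqrt T=O(\min\{p,q\})$, and the limit law needs $\sqrt T=o(\min\{p,q\})$. We prove all its conclusions on exactly these ranges, for identified coefficients and regression errors that are homoskedastic innovations. Neither of the last two conditions can be omitted. The proof rests on one eigenvector equation, the Cauchy--Schwarz inequality and an exact linear identity for the estimation error. It quotes no result on factor models or bilinear regression.
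\end{abstract}

\section{Introduction}\label{sec1}

Diffusion index forecasting \citep{SW} summarizes many predictors by a few principal components and regresses the target on them. For vector data with $N$ series, \citet{BN06} showed that the estimated factors can be treated as observed when $\sqrt T/N\to0$. Otherwise a bias can appear \citep{GP}, whose size depends on the rotation used to define the target \citep{JUY}. \citet{MZZG}, henceforth MZZG, carried the method over to matrix-valued predictors. They combine the $\alpha$-PCA of \citet{CF} with the bilinear least squares of \citet{CXY}, and their Theorem~1 states that the resulting coefficients are $\sqrt T$-consistent and asymptotically normal. They derive it from two propositions quoted from \citet{CF}, so a complete proof along their route includes the asymptotic theory of $\alpha$-PCA. The closest later work is \citet{HGT}, who obtain limit laws for the same regression with a different factor estimator, based on screening and projection.

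The printed theorem cannot be proved, because it lets $p,q,T$ diverge at arbitrary relative rates. We show that in the simplest Gaussian model the estimator has a bias of $1/p+1/q$. The printed assumptions also leave out identification and any link between the regression errors and the factors. We supply these conditions and prove every conclusion of the theorem, with the original estimators, centerings and covariance formulas.

The proof is short for three reasons. Write $\delta^2=1/p+1/q$.
\begin{enumerate}
\item The estimated factor multiplies the noise by a loading matrix on \emph{both} sides, and each side gains a factor $\delta$. Crude loading bounds of order $\delta$ therefore give a root-mean-square factor error of order $\delta^2$. This is already the size of the bias, so Cauchy--Schwarz handles every term that contains the factor error. The usual separate analysis of its sample covariances with the factors and the regression errors is not needed.
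\item The crude loading bounds need no convergence rate for the sample covariance of the noise. A weak law of large numbers is enough, and no sums of fourth-order covariances over rows and columns occur.
\item Expanding at the midpoint of the estimator and its target turns the normal equations and the unit-norm constraint into one linear system with no remainder.
\end{enumerate}
As a result we never use Assumptions 2.3, 4.2, 4.3, 5.1 and 5.2 of MZZG, nor the summability of their mixing coefficients. The only results we quote are Weyl's inequality, Davydov's inequality and the martingale central limit theorem. We have not seen the online appendix of MZZG or the proofs of \citet{HGT}, so our comparison is with the ingredients that those papers state.

Several of our tools are borrowed. Working from the eigenvector equation goes back at least to \citet{Bai}. Its treatment by matrix norms, and the second-order equivalence of rotation matrices, follow \citet{BN20}. Absorbing the perturbation into the spectral gap is the idea behind \citet{DK}. Noise reduction by projection underlies \citet{YHKZ}. The order $1/p+1/q$ appears in pointwise bounds of \citet{CF} and \citet{LC}, and we do not claim it as new. Adding $\gamma\gamma'$ to the singular normal equations is the device of \citet{CXY}.

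Section~\ref{sec2} defines the estimators and Section~\ref{sec3} states the results. Section~\ref{sec4} gives the counterexamples, and Section~\ref{sec5} concludes. All proofs are in the Appendix.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the largest absolute column sum. For matrices, $O_p$ and $o_p$ refer to $\|\cdot\|$. For a sequence of matrices $A_1,\dots,A_T$, put
\[
\av{A_t}=\frac1T\sum_{t=1}^TA_t,\qquad \rms{A_t}=\av{\|A_t\|_F^2}^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\|\av{A_tB_t'}\|\le\rms{A_t}\,\rms{B_t}$. Also $\rms{M_1A_tM_2}\le\|M_1\|\,\rms{A_t}\,\|M_2\|$ for matrices $M_1,M_2$, random or not, that do not depend on $t$. All limits are taken as $p,q,T\to\infty$, and $\delta=(1/p+1/q)^{1/2}$.

\section{Model and Methodology}\label{sec2}

We observe $(X_t,y_{t+h})$ for $1\le t\le T$, where
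\begin{equation}\label{model}
X_t=RF_tC'+E_t,\qquad y_{t+h}=\ba_0'F_t\bb_0+\varepsilon_{t+h}.
\end{equation}
Here $X_t$ and $E_t=(e_{t,ij})$ are $p\times q$, and $F_t$ is $k\times r$. The loadings $R,C$ are nonrandom. The integers $k,r,h$ and the vectors $\ba_0,\bb_0$ are fixed, with $\|\ba_0\|=1$. Let $f_t=\mathrm{vec}(F_t)$.

\subsection{Estimation of Latent Factor Matrix}

Fix a tuning constant $\alpha\ge-1$. For any sequence $A_t$ set $\wt A_t=A_t+(\sqrt{1+\alpha}-1)\av{A_t}$. Define
\[
\wh M_R=\frac{\av{\wt X_t\wt X_t'}}{pq},\qquad \wh M_C=\frac{\av{\wt X_t'\wt X_t}}{pq}.
\]
Let the diagonal matrix $\Lambda_R$ hold the $k$ largest eigenvalues of $\wh M_R$ in decreasing order, and let $\wh R/\sqrt p$ hold corresponding orthonormal eigenvectors. Define $\Lambda_C$ and $\wh C/\sqrt q$ in the same way from the $r$ largest eigenvalues of $\wh M_C$. Under the normalization of Assumption~\ref{A3} below, the factor estimator and rotation matrices of MZZG are
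\[
\wh F_t=\frac{\wh R'X_t\wh C}{pq},\qquad
H_R=\av{\wt F_t\wt F_t'}\,\frac{R'\wh R}{p}\,\Lambda_R^{-1},\qquad
H_C=\av{\wt F_t'\wt F_t}\,\frac{C'\wh C}{q}\,\Lambda_C^{-1}.
\]

\subsection{Estimation of Loading Vectors}

The pair $(\wh\ba,\wh\bb)$ solves
\begin{equation}\label{ls}
\min_{u\in\mathbb R^k,\ v\in\mathbb R^r}\av{(y_{t+h}-u'\wh F_tv)^2}
\end{equation}
and is scaled so that $\|\wh\ba\|=1$. MZZG scale the true pair so that $\|H_R'\ba\|=1$. This means taking
\[
\ba=\ba_0/\|H_R'\ba_0\|,\qquad \bb=\|H_R'\ba_0\|\,\bb_0 .
\]
Since $(-\wh\ba,-\wh\bb)$ also solves (\ref{ls}), a sign must be fixed. We take $\wh\ba'H_R'\ba\ge0$.

\section{Theoretical Properties}\label{sec3}

Assumptions \ref{A1}--\ref{A6} list what we use from the assumptions with the same numbers in MZZG. Throughout, $K$ is a constant that does not depend on $p,q,T$.

\begin{assumption}[Mixing]\label{A1}
The strong mixing coefficients of $(F_t,E_t)$ are bounded, uniformly in $p,q$, by a sequence $m(j)\to0$, with $m(0)=1$.
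\end{assumption}

\begin{assumption}[Moments]\label{A2}
The moments $\mE\|f_t\|^4$, $\mE e_{t,ij}^8$ and $\mE\varepsilon_t^8$ are at most $K$. The matrices $\mu_F=\mE F_t$ and $\Sigma=\mE f_tf_t'$ are constant.
\end{assumption}

\begin{assumption}[Loadings]\label{A3}
$R'R=pI_k$ and $C'C=qI_r$.
\end{assumption}

\begin{assumption}[Noise covariances]\label{A4}
The matrices $U_E=\mE\av{E_tE_t'}/q$ and $V_E=\mE\av{E_t'E_t}/p$ satisfy $\|U_E\|_1\le K$ and $\|V_E\|_1\le K$.
\end{assumption}

\begin{assumption}[Projected noise]\label{A5}
$\mE\|R'E_tC\|_F^2\le Kpq$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{A6}
Each of $\wt\Sigma_{FC}=\mE F_tF_t'+\alpha\mu_F\mu_F'$ and $\wt\Sigma_{FR}=\mE F_t'F_t+\alpha\mu_F'\mu_F$ has distinct, positive eigenvalues.
\end{assumption}

Constancy of the moments and positivity of the eigenvalues are tacit in MZZG, who treat $\mE[U_tU_t']$ as a constant and invert $\Lambda_R,\Lambda_C,H_R,H_C$. The next assumption is our addition.

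\begin{assumption}[Regression]\label{A7}\leavevmode
\begin{enumerate}
\item Identification. We have $\bb_0\ne0$, and there is $c>0$ such that $w'\Sigma w\ge c\|w\|^2$ for all $w$ of the form $v\otimes u-\bb_0\otimes\ba_0$.
\item Innovations. With $\mathcal G_t=\sigma(F_s,\varepsilon_{s+h-1}:s\le t)$, we have $\mE[\varepsilon_{t+h}\mid\mathcal G_t]=0$ and $\mE[\varepsilon_{t+h}^2\mid\mathcal G_t]=\sigma^2$.
\end{enumerate}
\end{assumption}

The inequality in part~1 holds whenever $\Sigma$ is nonsingular. Part~2 makes precise the word ``innovations'', which MZZG use for the regression errors.

Let $\Psi_R$ and $\Psi_C$ be orthogonal matrices of eigenvectors of $\wt\Sigma_{FC}$ and $\wt\Sigma_{FR}$, ordered by decreasing eigenvalue. The signs of the columns of $\wh R$ and $\wh C$ are arbitrary, and changing one changes the sign of the same column of $H_R$ or $H_C$. We choose them so that $\Psi_R'H_R$ and $\Psi_C'H_C$ have nonnegative diagonals.

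\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A6},
\[
\frac{\wh R-RH_R}{\sqrt p}=O_p(\delta),\qquad
\frac{\wh R'R}{p}=H_R^{-1}+O_p(\delta^2),\qquad H_R\pto\Psi_R .
\]
The same holds with $(C,q)$ in place of $(R,p)$.
\end{proposition}

\begin{proposition}\label{P2}
Under Assumptions \ref{A1}--\ref{A6}, $\ \rms{\wh F_t-H_R^{-1}F_tH_C^{-1\prime}}=O_p(\delta^2)$.
\end{proposition}

For the limit law, put $a_0=\Psi_R'\ba_0$, $b_0=\Psi_C'\bb_0$ and
\begin{gather*}
\gamma=\begin{pmatrix}a_0\\0\end{pmatrix},\qquad
U_t=\begin{pmatrix}\Psi_R'F_t\bb_0\\ \Psi_C'F_t'\ba_0\end{pmatrix},\qquad
V=[\,b_0\otimes I_k,\ I_r\otimes a_0\,],\\
H=\mE[U_tU_t']+\gamma\gamma',\qquad \Xi=\sigma^2H^{-1}\mE[U_tU_t']H^{-1}.
\end{gather*}
These are the matrices of MZZG with the random $H_R,H_C$ replaced by their limits, as they must be in a limiting covariance. We have also removed a stray transpose from the first block of $V$.

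\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A7}, $H$ is nonsingular. As $p,q,T\to\infty$ at any relative rates,
\begin{equation}\label{expansion}
\begin{pmatrix}\wh\ba-H_R'\ba\\ \wh\bb-H_C'\bb\end{pmatrix}
=H^{-1}\av{U_t\varepsilon_{t+h}}+o_p\Big(\frac1{\sqrt T}\Big)+O_p\Big(\frac1p+\frac1q\Big).
\end{equation}
\begin{enumerate}
\item[(i)] If $\sqrt T=O(\min\{p,q\})$, then $\|\wh\ba-H_R'\ba\|$ and $\|\wh\bb-H_C'\bb\|$ are $O_p(1/\sqrt T)$.
\item[(ii)] If $\sqrt T=o(\min\{p,q\})$, then
\begin{gather*}
\sqrt T\begin{pmatrix}\wh\ba-H_R'\ba\\ \wh\bb-H_C'\bb\end{pmatrix}\Rightarrow\mN(0,\Xi),\\
\sqrt T\big[\wh\bb\otimes\wh\ba-(H_C'\bb)\otimes(H_R'\ba)\big]\Rightarrow\mN(0,V\Xi V').
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption \ref{A7}.2 serves only to give a central limit theorem for $\av{f_t\varepsilon_{t+h}}$. The expansion (\ref{expansion}) and part~(i) hold whenever this average is $O_p(1/\sqrt T)$. For such errors, under the growth condition of~(ii), the two limit laws hold if and only if $\sqrt T\av{U_t\varepsilon_{t+h}}\Rightarrow\mN(0,\sigma^2\mE[U_tU_t'])$.
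\end{remark}

\begin{remark}
The proof applies to any solution of the normal equations whose criterion (\ref{ls}) exceeds that of $(H_R'\ba,H_C'\bb)$ by at most $o_p(1)$. It thus covers a limit of alternating least squares from a consistent start. It is also unchanged if the regression stops at $t=T-h$, since Proposition~\ref{P2} and Lemma~\ref{L1} below hold for the shortened averages.
\end{remark}

\section{Necessity of the Added Conditions}\label{sec4}

Take $k=r=1$, $\alpha=0$ and $\ba_0=\bb_0=\Psi_R=\Psi_C=1$. Let $R$ and $C$ be vectors of ones, and let all $F_t$, $e_{t,ij}$ and $\varepsilon_t$ be independent $\mN(0,1)$. This model satisfies Assumption~\ref{A7} and Assumptions 1--6 of MZZG in full. Indeed, $U_E$ and $V_E$ are identity matrices, the sums in their Assumptions 4.2 and 4.3 vanish, and the normalized sums in their Assumption~5 are standard normal. Here $\wh\ba=H_R'\ba=1$ and $\Xi=\mathrm{diag}(0,1)$. The printed theorem therefore claims that $\sqrt T(\wh\bb-H_C'\bb)\Rightarrow\mN(0,1)$.

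\begin{proposition}\label{P3}
In this model, as $p,q,T\to\infty$ at any relative rates,
\[
\wh\bb-H_C'\bb=\av{F_t\varepsilon_{t+h}}+\frac1p+\frac1q+o_p\Big(\frac1{\sqrt T}+\frac1p+\frac1q\Big).
\]
\end{proposition}

Suppose that $\sqrt T(1/p+1/q)\to\kappa$ along a subsequence. Then $\sqrt T(\wh\bb-H_C'\bb)$ converges along it to $\mN(\kappa,1)$ if $\kappa<\infty$, and diverges in probability if $\kappa=\infty$. Hence each part of Theorem~\ref{T1} fails in this model on \emph{every} sequence $(p,q,T)$ that violates its growth condition. For example, $p=q$ and $T=pq$ give the limit $\mN(2,1)$.

Assumption~\ref{A7} cannot be omitted either. The following examples have $E_t=0$ and satisfy Assumptions 1--6 of MZZG. First keep the other choices above, so that $\wh F_t=F_t$ and $H_R=H_C=1$. If $\varepsilon_{t+h}=F_t$, then $\wh\bb=2$ for every $T$. If $\varepsilon_{t+h}=F_t\zeta_{t+h}$ with independent standard normal $\zeta_t$, the limiting variance is $\mE F_t^4=3$ rather than~$1$. Finally, let $k=r=2$, and let $F_t$ be diagonal with independent centered Gaussian entries of variances $2$ and $1$. The data then depend on the coefficients only through the diagonal of $\ba_0\bb_0'$, which does not determine $\ba_0$ up to sign.

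\section{Conclusion and Discussion}\label{sec5}

With two-sided projection, the factor error is of the same order as the bias it can cause in the forecasting regression. Norm bounds alone therefore give the theorem of MZZG on the largest ranges of $(p,q,T)$ on which it holds in general. When $T$ is comparable to $pq$, inference centered at $(H_R'\ba,H_C'\bb)$ must allow for a bias. In the Gaussian example its leading term comes entirely from the scale of $H_R$ and $H_C$. This suggests studying other rotations, as \citet{JUY} do for vector data.

\appendix
\section{Appendix: Proofs}

Put $P=R/\sqrt p$, $Q=C/\sqrt q$, $\wh P=\wh R/\sqrt p$ and $\wh Q=\wh C/\sqrt q$. All four have orthonormal columns. With $Z_t=E_t/\sqrt{pq}$, the model reads $X_t/\sqrt{pq}=PF_tQ'+Z_t$. Let
\[
\Delta_R=\wh P-PH_R,\qquad \Delta_C=\wh Q-QH_C .
\]
Inverses are taken on events whose probability tends to one. The next lemma contains all the probability theory needed for Theorem~\ref{T1}.

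\begin{lemma}\label{L1}
Assumptions \ref{A1}--\ref{A5} imply (a) and (b). Together with Assumption \ref{A7}.2 they imply (c).
\begin{enumerate}
\item[(a)] $\rms{F_t}+\rms{\varepsilon_{t+h}}+\rms{Z_t}=O_p(1)$, $\ \rms{P'Z_t}+\rms{Z_tQ}=O_p(\delta)$, and $\rms{P'Z_tQ}=O_p(\delta^2)$.
\item[(b)] $\av{Z_tZ_t'}$ and $\av{Z_t'Z_t}$ are $o_p(1)$, $\ \av{F_t}\pto\mu_F$, and $\av{f_tf_t'}\pto\Sigma$.
\item[(c)] $\sqrt T\av{f_t\varepsilon_{t+h}}\Rightarrow\mN(0,\sigma^2\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mE\av{Z_tZ_t'}=U_E/p$, and $\|U_E\|\le\|U_E\|_1\le K$ by symmetry. Taking traces gives $\mE\rms{Z_t}^2\le K$ and $\mE\rms{P'Z_t}^2\le Kk/p$. Likewise $\mE\rms{Z_tQ}^2\le Kr/q$. Assumption~\ref{A5} gives $\mE\rms{P'Z_tQ}^2\le K/(pq)\le K\delta^4$. Now use Assumption~\ref{A2} and Markov's inequality.

(b) Let $w_t$ be real functions of $(F_t,E_t)$ with $\mE w_t^4\le B^4$. Davydov's inequality \citep[Corollary~A.2]{HH} states that $|\mathrm{cov}(w_s,w_t)|\le8B^2m(|s-t|)^{1/2}$. Hence
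\begin{equation}\label{var}
\mathrm{Var}\av{w_t}\le B^2\eta_T,\qquad \eta_T=\frac{16}T\sum_{j=0}^{T-1}m(j)^{1/2}\to0 .
\end{equation}
Each of the $p^2$ entries $(pq)^{-1}\sum_je_{t,ij}e_{t,lj}$ of $Z_tZ_t'$ qualifies with $B=K^{1/4}/p$. So $\mE\|\av{Z_tZ_t'}-U_E/p\|_F^2\le K^{1/2}\eta_T$, and $\av{Z_tZ_t'}=o_p(1)$. The same argument applies to $\av{Z_t'Z_t}$. For an entry $w_t$ of $f_t$ or $f_tf_t'$, apply (\ref{var}) to $w_t1\{|w_t|\le B\}$. The discarded part has mean absolute value at most $\sup_t\mE w_t^2/B$. Let $T\to\infty$ and then $B\to\infty$.

(c) The martingale central limit theorem \citep[Corollary~3.1]{HH} gives $\sqrt T\av{\xi_t}\Rightarrow\mN(0,v)$ for martingale differences $\xi_t$ that have a bounded moment of order above two and whose averaged conditional variances converge in probability to a constant $v$. For a fixed vector $\lambda$, take $\xi_t=\lambda'f_t\varepsilon_{t+h}$. It is $\mathcal G_{t+1}$-measurable with $\mE[\xi_t\mid\mathcal G_t]=0$. H\"older's inequality bounds $\mE|\xi_t|^{8/3}$. By (b), $\av{\mE[\xi_t^2\mid\mathcal G_t]}=\sigma^2\av{(\lambda'f_t)^2}\pto\sigma^2\lambda'\Sigma\lambda$. Since $\lambda$ is arbitrary, (c) follows.
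\end{proof}

\subsection{Proof of Proposition \ref{P1}}

Every sequence satisfies
\[
\av{\wt A_t\wt A_t'}=\av{A_tA_t'}+\alpha\av{A_t}\av{A_t}'\preceq(1+|\alpha|)\av{A_tA_t'} .
\]
So the $O_p$ and $o_p$ bounds of Lemma~\ref{L1} also hold for $\wt F_t$ and $\wt Z_t$, and $S:=\av{\wt F_t\wt F_t'}\pto\wt\Sigma_{FC}$. Write $\wh M_R=PSP'+W$, where
\[
W=GP'+PG'+N,\qquad G=\av{\wt Z_tQ\wt F_t'},\qquad N=\av{\wt Z_t\wt Z_t'} .
\]
By Cauchy--Schwarz, $G$ and $NP$ are $O_p(\delta)$, while $P'G$ and $P'NP$ are $O_p(\delta^2)$. Also $N=o_p(1)$. Therefore
\begin{equation}\label{W}
W=o_p(1),\qquad WP=O_p(\delta),\qquad P'WP=O_p(\delta^2).
\end{equation}
By Weyl's inequality, the ordered eigenvalues of $\wh M_R$ and $PSP'$ differ by at most $\|W\|$. So $\Lambda_R\pto\Lambda_0:=\Psi_R'\wt\Sigma_{FC}\Psi_R$, and both $\Lambda_R^{-1}$ and $H_R=SP'\wh P\Lambda_R^{-1}$ are $O_p(1)$. The eigenvector equation $\wh P=\wh M_R\wh P\Lambda_R^{-1}$ says that $\Delta_R=W\wh P\Lambda_R^{-1}$, that is,
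\begin{equation}\label{eig}
\Delta_R=(WPH_R+W\Delta_R)\Lambda_R^{-1}.
\end{equation}
By (\ref{W}), $\|\Delta_R\|\le O_p(\delta)+o_p(1)\|\Delta_R\|$. Hence $\Delta_R=O_p(\delta)$, which is the first claim.

Multiplying (\ref{eig}) by $P'$ and using $P'W=(WP)'$ gives $P'\Delta_R=O_p(\delta^2)$. Thus
\begin{equation}\label{inv}
I_k-\wh P'PH_R=\wh P'\Delta_R=H_R'P'\Delta_R+\Delta_R'\Delta_R=O_p(\delta^2).
\end{equation}
So $H_R$ is invertible with probability tending to one, and $H_R^{-1}=(I_k+O_p(\delta^2))\wh P'P$. As $\|\wh P'P\|\le1$, the second claim follows.

Finally, insert $P'\wh P=H_R+o_p(1)$ into (\ref{inv}) and into $H_R\Lambda_R=SP'\wh P$. For $J=\Psi_R'H_R$ this gives $J'J\pto I_k$ and $J\Lambda_0-\Lambda_0J\pto0$. The diagonal entries of $\Lambda_0$ are distinct, so the off-diagonal entries of $J$ tend to zero. Its diagonal entries are nonnegative, so $J\pto I_k$. Transposing $X_t$ gives the claims for $C$. \qed

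\subsection{Proof of Proposition \ref{P2}}

We have $\wh F_t=(\wh P'P)F_t(\wh Q'Q)'+\wh P'Z_t\wh Q$. By Proposition~\ref{P1}, the first term is within $O_p(\delta^2)$ of $H_R^{-1}F_tH_C^{-1\prime}$ in the norm $\rms{\cdot}$. The second term is
\begin{equation}\label{four}
\wh P'Z_t\wh Q=H_R'(P'Z_tQ)H_C+H_R'(P'Z_t)\Delta_C+\Delta_R'(Z_tQ)H_C+\Delta_R'Z_t\Delta_C .
\end{equation}
By Lemma~\ref{L1}(a) and $\Delta_R,\Delta_C=O_p(\delta)$, each summand has norm $\rms{\cdot}$ of order $O_p(\delta^2)$. \qed

\subsection{Proof of Theorem \ref{T1}}

Let $a=H_R'\ba$, $b=H_C'\bb$ and $L=H_C\otimes H_R$. By Proposition~\ref{P1}, $(a,b)\pto(a_0,b_0)$ and $L\pto\Psi:=\Psi_C\otimes\Psi_R$. Denote the left side of (\ref{expansion}) by $d$, and put $D=\wh\bb\otimes\wh\ba-b\otimes a$ and $\wh f_t=\mathrm{vec}(\wh F_t)$.

The model gives $y_{t+h}=(b\otimes a)'L^{-1}f_t+\varepsilon_{t+h}$, and Proposition~\ref{P2} gives $\rms{\wh f_t-L^{-1}f_t}=O_p(\delta^2)$. By Cauchy--Schwarz and Lemma~\ref{L1},
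\begin{equation}\label{moments}
\begin{aligned}
\wh\Gamma&:=\av{\wh f_t\wh f_t'}\pto\Psi'\Sigma\Psi,\\
s&:=\av{\wh f_t\{y_{t+h}-\wh f_t'(b\otimes a)\}}=L^{-1}\av{f_t\varepsilon_{t+h}}+O_p(\delta^2)=o_p(1).
\end{aligned}
\end{equation}

\emph{Consistency.} The criterion (\ref{ls}) at $(\wh\ba,\wh\bb)$ minus its value at $(a,b)$ is $D'\wh\Gamma D-2D's$, and this is at most zero. We can write $D=L'w$ with
\[
w=(H_C^{-1\prime}\wh\bb)\otimes(H_R^{-1\prime}\wh\ba)-\bb_0\otimes\ba_0 .
\]
Since $L\wh\Gamma L'\pto\Sigma$, Assumption~\ref{A7}.1 gives $(c-o_p(1))\|w\|^2\le2\|w\|\,\|Ls\|$. Hence $D\pto0$. The same bound makes the criterion coercive on the closed set of products $v\otimes u$, so a minimizer exists with probability tending to one. With $\rho=\wh\ba'a\in[0,1]$, we have
\[
\|D\|^2=\rho\|\wh\bb-b\|^2+(1-\rho)(\|\wh\bb\|^2+\|b\|^2),\qquad \|\wh\ba-a\|^2=2(1-\rho).
\]
As $b\pto b_0\ne0$, it follows that $\rho\pto1$ and $d\pto0$.

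\emph{An exact linear equation.} Let $\bar a=(\wh\ba+a)/2$ and $\bar b=(\wh\bb+b)/2$, and set
\[
\wh V=[\,\wh\bb\otimes I_k,\ I_r\otimes\wh\ba\,],\qquad
\bar V=[\,\bar b\otimes I_k,\ I_r\otimes\bar a\,],\qquad
\bar\gamma=\begin{pmatrix}\bar a\\0\end{pmatrix}.
\]
Bilinearity gives $D=\bar Vd$. The equality $\|\wh\ba\|=\|a\|$ gives $\bar\gamma'd=0$. The normal equations of (\ref{ls}) are $\wh V'(\wh\Gamma D-s)=0$. Together they yield
\begin{equation}\label{exact}
(\wh V'\wh\Gamma\bar V+\bar\gamma\bar\gamma')\,d=\wh V's .
\end{equation}
By consistency, $\wh V\pto V$, $\bar V\pto V$ and $\bar\gamma\pto\gamma$. Since $U_t=V'\Psi'f_t$, the matrix on the left of (\ref{exact}) tends in probability to $H$.

To see that $H$ is nonsingular, let $z=(u',v')'$. Apply Assumption~\ref{A7}.1 to
\[
w=\Psi\{(b_0+\tau v)\otimes(a_0+\tau u)-b_0\otimes a_0\}=\tau\Psi Vz+O(\tau^2),
\]
divide by $\tau^2$ and let $\tau\to0$. This gives $z'Hz\ge c\|Vz\|^2+(a_0'u)^2$. If $a_0'u=0$, then $\|Vz\|^2=\|b_0\|^2\|u\|^2+\|v\|^2$. So $z'Hz>0$ for every $z\neq0$.

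\emph{Conclusion.} Solving (\ref{exact}) gives $d=(H^{-1}V'+o_p(1))s$. With (\ref{moments}) and Lemma~\ref{L1}(c), this is (\ref{expansion}). Lemma~\ref{L1}(c) also gives $\sqrt TH^{-1}\av{U_t\varepsilon_{t+h}}\Rightarrow\mN(0,\Xi)$, which proves (i) and the first limit in (ii). The second limit follows from $D=\bar Vd$. \qed

\subsection{Proof of Proposition \ref{P3}}

We keep the notation of the proof of Proposition~\ref{P1}. Tildes have no effect because $\alpha=0$, and the scalars $\Lambda_R,H_R,H_C$ tend to one in probability. Let $z_t=P'Z_tQ$, which is $\mN(0,1/(pq))$. By independence,
\[
\mE\|G\|^2=\frac1{qT},\qquad
\mE\av{z_tF_t}^2=\mE\av{z_t\varepsilon_{t+h}}^2=\frac1{pqT},\qquad
pqT\,P'NP\sim\chi^2_{qT}.
\]
Moreover $P'G=\av{z_tF_t}$ and $\|NP\|^2\le\|N\|\,P'NP=o_p(\delta^2)$. So (\ref{W}) sharpens to $WP=o_p(\delta)$ and $P'WP=1/p+o_p(\delta^2)$. Equation (\ref{eig}) then gives $\Delta_R=o_p(\delta)$ and $P'\Delta_R=1/p+o_p(\delta^2)$.

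Since $1-(P'\wh P)^2=\|(I_p-PP')\Delta_R\|^2$ and $P'\wh P\pto1$, we get $P'\wh P=1+o_p(\delta^2)$. Thus $H_R=P'\wh P-P'\Delta_R=1-1/p+o_p(\delta^2)$. The same argument applies to the columns, so
\begin{equation}\label{target}
H_C'\bb=H_RH_C=1-\frac1p-\frac1q+o_p(\delta^2).
\end{equation}
Inserting the sharper bounds into the proof of Proposition~\ref{P2} gives $\rms{\wh F_t-F_t-z_t}=o_p(\delta^2)$. Hence
\[
\wh\bb-1=\frac{\av{\wh F_t(\varepsilon_{t+h}+F_t-\wh F_t)}}{\av{\wh F_t^2}}
=\frac{\av{(F_t+z_t)(\varepsilon_{t+h}-z_t)}+o_p(\delta^2)}{1+o_p(1)}
=\av{F_t\varepsilon_{t+h}}+o_p(T^{-1/2}+\delta^2).
\]
Combining this with (\ref{target}) proves the proposition. \qed

\end{document}
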